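# Sharp Convergence Rates of Conjugate Gradient Methods with Powell's Restart Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjugate gradient methods are often restarted when $|g_k^Tg_{k-1}|>\nu\|g_k\|^2$. We determine how the threshold $\nu$ governs their speed. For $0<\nu<1$, every such descent method with Wolfe steps converges linearly on strongly convex functions with Lipschitz gradient. For the Fletcher–Reeves, Dai–Yuan and Yang–Cao formulas with asymptotically exact line searches, the worst-case convergence factor at a nondegenerate minimizer of a $C^2$ function with condition number $\kappa>1$ is exactly
$$\frac{\kappa-1}{\sqrt{(\kappa-1)^2+8(1-\nu)\kappa}}.$$
This beats steepest descent precisely when $\nu<1/2$. For $\nu\ge1$, which includes the mixed method of Yang and Cao, convergence can be sublinear although the Hessian is everywhere close to the identity. We also find the exact Dai–Yuan factor under strong Wolfe steps, for an explicit range of parameters. Finally, for exact line searches, $\nu\le0.2$ and sufficiently large $\kappa$, the three formulas beat the worst-case rate of steepest descent on the whole class of strongly convex functions with Lipschitz gradient.

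## 1. Introduction

Consider the problem
$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$
and write $g=\nabla f$, $g_k=g(x_k)$, $y_k=g_{k+1}-g_k$. A conjugate gradient method has the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}. \tag{1.2}$$
The Fletcher–Reeves, Polak–Ribière–Polyak and Hestenes–Stiefel parameters (see [1]) and the parameter of Yang and Cao [2] are
$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\quad \beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\quad \beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\quad \beta_k^{\mu}=\frac{\|g_k\|^2}{\mu|g_k^Td_{k-1}|+d_{k-1}^Ty_{k-1}}. \tag{1.3}$$
We allow any fixed $\mu\ge0$. The value $\mu=0$ gives the Dai–Yuan parameter $\beta_k^{DY}$ [3]. The Wolfe conditions, with $\delta,\sigma\in(0,1)$, are
$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k, \tag{1.4}$$
$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{1.5}$$
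The strong Wolfe conditions replace (1.5) by $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$.

Powell [4] observed that FR can keep a poor angle between $d_k$ and $-g_k$ forever on a quadratic in two variables. For Beale's three-term method he proposed restarting when consecutive gradients are far from orthogonal. In (1.2), this test reads
$$\beta_k=0\quad\text{if}\quad |g_k^Tg_{k-1}|>\nu\|g_k\|^2. \tag{1.6}$$
Powell took $\nu=0.2$, and Nocedal and Wright [1] suggest $0.1$. The mixed method of Yang and Cao [2, Algorithm 2.1] combines $\beta_k^\mu$, $\mu\ge1$, with $\nu=1$. Its purpose is to be fast as well as convergent. However, the usual conclusion $\liminf\|g_k\|=0$ cannot distinguish one threshold from another, or any of them from steepest descent.

Crowder and Wolfe [5] and Powell [6] showed that, without restarts, convergence may be only linear even on a quadratic. Cohen [7] proved $n$-step quadratic convergence under periodic restarts.

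On strongly convex functions with condition number $\kappa$, steepest descent with exact line searches has worst-case factor $(\kappa-1)/(\kappa+1)$, as de Klerk et al. [8] proved. Das Gupta et al. [9] studied unrestarted PRP and FR on this class. They obtained an $O(\kappa^2\log(1/\varepsilon))$ bound for PRP, and found that both methods appear similar to or worse than steepest descent. Karimi and Vavasis [10] obtained optimal rates by inserting accelerated gradient steps. Kuruzov et al. [11] gave non-accelerated trajectories for subspace methods with finite memory. We know of no earlier determination of the rate that (1.6) provides.

Our main result concerns the quantity
$$\rho(\kappa,\nu,\sigma)=\sqrt{\frac{B}{B+2(1-\nu)}},\qquad B=\frac{1+\sigma}{1-\sigma}K(\kappa)-1,\qquad K(\kappa)=\frac{(\kappa+1)^2}{4\kappa}. \tag{1.7}$$
For $\sigma=0$ it is the factor in the abstract. For $0<\nu<1$ and $\kappa>1$, we prove that (1.7) is the largest possible value of $\limsup\|x_k-x^*\|^{1/k}$ at a nondegenerate minimizer of a $C^2$ function in two cases:

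- for $\beta^{FR}$ and $\beta^\mu$ with asymptotically exact line searches, taking $\sigma=0$;
- for $\beta^{DY}$ with strong Wolfe steps, when $2\nu(1+\sigma)^2\ge1$ and $\delta<(1-\sigma)/2$.

Section 2 proves global linear convergence for $\nu<1$ on strongly convex functions. Section 3 proves the upper bound (1.7). Section 4 shows that it is attained and that linear convergence can fail at $\nu=1$. Section 5 compares the method with steepest descent without using second derivatives, and Section 6 lists numerical values.

## 2. The Algorithm and Global Linear Convergence

**Algorithm 2.1.**

*Step 1.* Choose $x_1$ and $\nu>0$. Set $d_1=-g_1$ and $k:=1$.

*Step 2.* If $g_k=0$, stop.

*Step 3.* Find $\alpha_k>0$ by a line search, set $x_{k+1}=x_k+\alpha_kd_k$ and $k:=k+1$.

*Step 4.* If the test (1.6) holds, restart with $\beta_k=0$. Otherwise compute $\beta_k$ by the chosen rule.

*Step 5.* Set $d_k=-g_k+\beta_kd_{k-1}$ and go to Step 2.

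We call $\beta^{FR}$ and $\beta^\mu$ the *FR-type rules*. They coincide under exact line searches. A *mixed rule* takes, at each step, any convex combination of $\beta_k^{DY}$ and the values (1.3).

We consider infinite runs with $g_k^Td_k<0$ for all $k$. The following hypotheses are used separately.

**H 2.1.** The function $f$ is $m$-strongly convex, $g$ is $L$-Lipschitz, and $\kappa=L/m>1$. The minimizer is $x^*$.

**H 2.2.** The iterates converge to a stationary point $x^*$ near which $f$ is $C^2$. The matrix $A=\nabla^2f(x^*)$ is positive definite with condition number at most $\kappa$, where $\kappa>1$.

Put $e_k=f(x_k)-f(x^*)$, $D_k=e_k-e_{k+1}$ and $s_k=x_{k+1}-x_k$. As in the analysis of [3], we normalize directions by their slopes:
$$p_k=\frac{d_k}{-g_k^Td_k},\quad a_k=-g_k^Ts_k,\quad l_k=-g_k^Tp_{k-1},\quad r_k=\frac{g_k^Tg_{k-1}}{\|g_k\|^2},\quad b_k=\frac{-\beta_kg_{k-1}^Td_{k-1}}{\|g_k\|^2}.$$
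Then $s_k=a_kp_k$, $g_k^Tp_k=-1$, and (1.2) gives
$$-g_k^Td_k=(1+b_kl_k)\|g_k\|^2,\qquad p_k=\frac{b_kp_{k-1}-g_k/\|g_k\|^2}{1+b_kl_k}. \tag{2.1}$$
For $\beta^\mu$ we have $b_k=1/(1-l_k+\mu|l_k|)$, so descent follows from (1.5). For DY, (2.1) becomes
$$p_k=p_{k-1}-(1-l_k)g_k/\|g_k\|^2. \tag{2.2}$$
The line search is *asymptotically exact* if $l_k\to0$.

**Lemma 2.2** (known inequalities).

(i) *(Kantorovich.) If $A$ is positive definite with condition number at most $\kappa$ and $\|u\|=1$, then $(u^TAu)(u^TA^{-1}u)\le K(\kappa)$.*

(ii) *(See [12].) Under H 2.1, with $s=x-z$ and $y=g(x)-g(z)$,*
$$f(x)-f(z)-g(z)^Ts\ge\frac{\|y\|^2+mL\|s\|^2-2ms^Ty}{2(L-m)}. \tag{2.3}$$
*The left side is also at least $\|y\|^2/(2L)$ and at least $m\|s\|^2/2$. Moreover, $2me_k\le\|g_k\|^2\le2Le_k$.*

**Theorem 2.3.** *Suppose that H 2.1 holds, $\nu<1$, and the steps satisfy (1.4) and (1.5). For any rule producing descent directions,*
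$$e_{k+N}\le\tfrac12e_k\qquad\text{whenever}\qquad N\ge\frac{6\kappa}{\delta(1-\sigma)(1-\nu)}. \tag{2.4}$$

*Proof.* Let $\Lambda=L/(\delta(1-\sigma))$. Lemma 2.2 and (1.4) give $\|y_j\|^2/(2L)\le a_j-D_j\le D_j/\delta$. Hence $\|y_j\|^2\le2\Lambda D_j$.

If $j+1$ is not a restart index, then
$$\|g_j\|^2=\|y_j\|^2+(2r_{j+1}-1)\|g_{j+1}\|^2\le2\Lambda D_j+\nu\|g_{j+1}\|^2.$$
If it is, (1.5) gives $\alpha_{j+1}\ge(1-\sigma)/L$, so $\|g_{j+1}\|^2\le\Lambda D_{j+1}$. We then use $\|g_j\|^2\le2\|y_j\|^2+2\|g_{j+1}\|^2$. In both cases,
$$\|g_j\|^2\le\nu\|g_{j+1}\|^2+4\Lambda D_j+2\Lambda D_{j+1}.$$
The gradients are bounded. Summation therefore shows that $\sum\|g_j\|^2<\infty$, and then that
$$2m(N+1)e_{k+N}\le\sum_{j\ge k}\|g_j\|^2\le\frac{6\Lambda}{1-\nu}e_k.$$
This proves (2.4). □

## 3. The Asymptotic Rate

**Theorem 3.1.** *Suppose that H 2.2 holds and $0<\nu<1$.*

(a) *For any mixed rule with asymptotically exact line searches,*
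$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\rho(\kappa,\nu,0).$$

(b) *For the DY rule with $|l_k|\le\sigma<1$ and $2\nu(1+\sigma)^2\ge1$,*
$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\rho(\kappa,\nu,\sigma).$$

*Proof.* We discard finitely many iterations and write $K=K(\kappa)$. We have $y_k=a_kH_kp_k$, where the averaged Hessians $H_k$ tend to $A$. Hence $a_kp_k^TH_kp_k=1-l_{k+1}$, and Taylor's theorem gives
$$2D_k=(1+o(1))\frac{1-l_{k+1}^2}{p_k^TAp_k},\qquad 2e_k=(1+o(1))\,g_k^TA^{-1}g_k.$$
Let $Z_k=e_{k+1}/D_k$, so that $e_{k+1}/e_k=Z_k/(1+Z_k)$. At index $k$ put
$$u=g_k/\|g_k\|,\qquad v=\|g_k\|p_{k-1},\qquad w=\|g_k\|p_k,\qquad h=u^TA^{-1}u.$$
Then
$$(1-l_k^2)Z_{k-1}=(1+o(1))\,h\,v^TAv,\qquad (1-l_{k+1}^2)(1+Z_k)=(1+o(1))\,h\,w^TAw. \tag{3.1}$$

At a restart $w=-u$, so Lemma 2.2(i) gives
$$(1-l_{k+1}^2)(1+Z_k)\le K+o(1). \tag{3.2}$$
At any other index $|r_k|\le\nu$. The identity $g_k^Ty_{k-1}=(1-r_k)\|g_k\|^2$ can be written as
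$$(1-l_k)u^TH_{k-1}v=(1-r_k)v^TH_{k-1}v.$$
Since $1-r_k\ge1-\nu>0$, the vectors $v$ at these indices are bounded. Therefore
$$(1-l_k)u^TAv=(1-r_k)v^TAv+o(1). \tag{3.3}$$

*Part (b).* Without a restart, (2.2) gives $w=v-(1-l_k)u$. By (3.3),
$$w^TAw=(1-l_k)^2u^TAu+(2r_k-1)v^TAv+o(1).$$
The numbers $T_k=(1-l_{k+1}^2)Z_k/(1-\sigma^2)$ are bounded and satisfy $T_k\ge Z_k$. From (3.1) and Lemma 2.2(i),
$$T_k+(1-2\nu)T_{k-1}\le B+o(1). \tag{3.4}$$

We check that (3.4) also holds at restarts. There (3.2) gives $T_k\le(B+1)/(1+\sigma)^2-1+o(1)$, which suffices if $\nu\ge1/2$. If $\nu<1/2$, then $T_j\le B+o(1)$ at indices of both kinds. At a restart, the hypothesis on $\nu$ gives
$$T_k\le2\nu(B+1)-1+o(1)\le2\nu B+o(1),$$
and (3.4) follows again.

Summing (3.4) gives $\limsup N^{-1}\sum_{k\le N}Z_k\le Z_*$, where $Z_*=B/(2(1-\nu))$. The function $\phi(Z)=\log(Z/(1+Z))$ is increasing and concave, and $\phi(Z_*)=\log\rho^2$. Jensen's inequality gives $\limsup e_k^{1/k}\le\rho^2$. This proves (b), because $e_k$ is comparable to $\|x_k-x^*\|^2$.

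*Part (a).* Now $B=K-1$. Let $t_k=1+b_kl_k$. The values of $b_k$ for the formulas (1.3) are
$$t_{k-1},\qquad(1-r_k)t_{k-1},\qquad\frac{1-r_k}{1-l_k},\qquad\frac1{1-l_k+\mu|l_k|}.$$
Thus $|t_k-1|\le|l_k|(2t_{k-1}+4)$ for large $k$, and so $t_k\to1$. Away from restarts, $b_k$ is therefore within $o(1)$ of the interval with endpoints $1$ and $1-r_k$. Hence
$$b_k^2-2b_k(1-r_k)=(b_k-1+r_k)^2-(1-r_k)^2\le2r_k-1+o(1).$$
Since $w=b_kv-u+o(1)$, relations (3.1) and (3.3) yield
$$Z_k+(1-2\nu)Z_{k-1}\le B+o(1) \tag{3.5}$$
away from restarts. The whole sequence $Z_k$ is bounded.

To account for restarts, we claim that
$$\min_{0\le j<n}Z_{k+j}\to0\quad\text{as }k\to\infty\text{ through restart indices}. \tag{3.6}$$
Otherwise, along a subsequence, $g_{k+j}/\|g_k\|\to G_j\ne0$ and $\|g_k\|p_{k+j}\to P_j$ for $0\le j\le n$. These limits satisfy $P_0=-G_0$ and
$$G_{j+1}=G_j+AP_j/(P_j^TAP_j).$$

Suppose that up to index $j$ they are the gradients and normalized directions of the linear conjugate gradient method for $A$. Then $G_{j+1}\perp G_j$, so $r_{k+j+1}\to0$. Since $\nu>0$, there is eventually no restart at $k+j+1$, and $b_{k+j+1}\to1$. Thus $P_{j+1}=P_j-G_{j+1}/\|G_{j+1}\|^2$, which continues the induction. It follows that $G_0,\dots,G_n$ are nonzero and mutually orthogonal in $\mathbb R^n$. This contradiction proves (3.6).

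Write
$$\phi(Z)=\phi(Z_*)+\phi'(Z_*)(Z-Z_*)-\psi(Z),$$
where $\psi\ge0$ and $\psi(Z)\to\infty$ as $Z\to0$. Let $R_N$ count the restarts up to $N$. Summing (3.5) gives, for some constant $C$,
$$\sum_{k\le N}\phi(Z_k)\le N\phi(Z_*)+CR_N-\sum_{k\le N}\psi(Z_k)+o(N).$$
By (3.6), each late restart $k$ has an index $j\in[k,k+n)$ with $\psi(Z_j)\ge nC$. Each $j$ serves at most $n$ restarts. Hence $\sum_{k\le N}\psi(Z_k)\ge CR_N-O(1)$, and (a) follows. □

## 4. Sharpness and the Critical Threshold

We first construct self-similar DY orbits on quadratics, and then reach them from the standard start $d_1=-g_1$. Rotating counterexamples appear in [13, 14], and Family II below is an instance of Powell's planar example [4]. Compactly supported perturbations are used to realize BFGS trajectories in [15].

Let $Q$ be orthogonal, $\|u\|=1$ and $0<\rho<1$. Put
$$A_0=(I-\rho Q)^T(I-\rho Q),\qquad A=A_0/\lambda_{\min}(A_0),\qquad M=u^TA_0u,$$
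and define $\omega$ and $l$ by $\omega=(1-l)/(1+l)=M/(1-\rho^2)$. The associated *spiral* is
$$p_k=\rho^{-k}Q^ku,\qquad g_k=-(1-l)\frac{p_k-p_{k-1}}{\|p_k-p_{k-1}\|^2},\qquad x_k=A^{-1}g_k. \tag{4.1}$$
We have $\|p_k-p_{k-1}\|^2=\rho^{-2k}M$ and $(p_k-p_{k-1})^Tp_k=\rho^{-2k}M/(1-l)$. Hence $g_k^Tp_k=-1$, $g_k^Tp_{k-1}=-l$, and (2.2) holds. Moreover,
$$g_{k+1}=\rho Qg_k,\qquad y_k=(1-l)M^{-1}\rho^{2k}A_0p_k.$$

Thus (4.1) is a DY orbit for $\frac12x^TAx$, with $l_k=l$, $D_k=a_k(1+l)/2$ and $\|x_{k+1}\|=\rho\|x_k\|$. Computing $\|y_k\|^2/\|g_k\|^2$ shows that $r_k$ is the constant $r$ given by
$$1+(1-2r)\rho^2=\|A_0u\|^2/M. \tag{4.2}$$
The component of $g_k$ orthogonal to $p_k$ has length $\Gamma/\|p_k\|$, where
$$1+\Gamma^2=(1-l^2)/(1-\rho^2).$$
A *copy* of a spiral is its image under an orthogonal map, a scaling $(x,g,p)\mapsto(cx,cg,p/c)$ with $c>0$, and a translation of $x$.

**Family I** ($n=4$). Fix $0\le r<1$. For $t>1$ and $-1<l\le0$, take $\rho=\rho(t,r,-l)$ and $M=\omega(1-\rho^2)$. By (1.7),
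$$1+(1-2r)\rho^2=K(t)M. \tag{4.3}$$
Choose $Q$ to consist of two plane rotations, and choose $u$, so that
$$A_0=M\frac{t+1}{2t}\operatorname{diag}(1,1,t,t),\qquad u=\frac{(\sqrt t,0,1,0)^T}{\sqrt{t+1}}.$$

Such rotations exist if both eigenvalues lie in $[(1-\rho)^2,(1+\rho)^2]$. To check this, put $\Theta=(1+\rho)/(1-\rho)$ and $X=\omega(t+1)/2$. Then $X\ge1$ and $X/t\ge1/X$, while (4.3) gives
$$\Theta+1/\Theta\ge2\omega K(t)=X+X/t\ge X+1/X.$$
Hence $1/\Theta\le X/t\le X\le\Theta$, as required.

Since $u^TA_0u=M$ and $\|A_0u\|^2=K(t)M^2$, the spiral has the prescribed $l$ and, by (4.2), the prescribed $r$. We traverse this family by first raising $t$ from $1$ to $\kappa$ with $l=0$, and then lowering $l$ to $-\sigma$. Along this path,
$$1+\Gamma^2=\frac{(1-l)^2K(t)+(1-2r)(1-l^2)}{2(1-r)}$$
increases.

**Family II** ($n=2$, $\sigma=0$). Let $Q$ be the rotation by $\arccos\rho$ and $u=(1,0)^T$, and raise $\rho$ from $0$ to $1$. Here $A=I$, $l=0$ and $r=1$.

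In either family, let $\tau$ be the parameter along the path. The data are continuous in $\tau$, and $\Gamma$ is positive and increasing. Near the excluded initial endpoint $l=0$, and at that endpoint $\rho\to0$, $\Gamma\to0$ and $A\to I$.

Fix $\nu\ge r$ with $\nu>0$, and $0<\delta<(1-\sigma)/2$. A *model of type $\tau$* is a strongly convex $f\in C^\infty$ together with a DY run of Algorithm 2.1 such that:

- the run never restarts, and satisfies (1.4) and $-\sigma\le l_k\le0$;
- $f$ is quadratic near its minimizer, and the run is eventually a copy of spiral $\tau$, this quadratic being that of the copy.

**Lemma 4.1.** *Let $0<\varepsilon<1$.*

(i) *For $\tau$ near the initial endpoint, there is a model of type $\tau$ with $\|\nabla^2f-A\|\le\varepsilon$ everywhere.*

(ii) *On each compact parameter interval there is $\varepsilon'>0$ with the following property. If $\tau<\tau'<\tau+\varepsilon'$, any model of type $\tau$ can be changed into one of type $\tau'$. The change is confined to an arbitrarily small ball about the minimizer, alters the Hessian by at most $\varepsilon$, and preserves any prescribed finite part of the run.*

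*Proof.* (i) Start the spiral at $x_1$. Add to $\frac12x^TAx$ the linear function
$$(-p_1/\|p_1\|^2-g_1)^T(x-x_1),$$
multiplied by a smooth cutoff that equals one near $x_1$ and is supported in $\|x-x_1\|\le\|x_1\|/2$. The Hessian changes by $O(\Gamma)$. For small $\rho$, the support contains no later iterate.

The new first gradient is $-p_1/\|p_1\|^2$, so the standard start produces $p_1$, and $r_2=0$. The values $f(x_k)$ and $a_k$ are unchanged, and the run follows the spiral.

(ii) Translate so that $f(x)=q(x)=\frac12x^TAx$ near $0$, where $A$ now denotes the Hessian of the current copy. Take $k$ so large that the run already follows this copy, $f=q$ on $\|x\|\le\|x_k\|$, and $\|x_j\|\ge\|x_k\|$ for $j\le k$.

Choose a copy of spiral $\tau'$, marked by primes, with $x_k'=x_k$ and $p_k'=p_k$. Require also that the components of $g_k'$ and $g_k$ orthogonal to $p_k$ point in the same direction. These requirements match two orthonormal vectors that depend continuously on $\tau$. We may therefore take the orthogonal map of the new copy close to that of the old one.

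The new quadratic $q'(x)=\frac12(x-z')^TA'(x-z')$ then satisfies
$$\|A'-A\|\to0,\qquad\|z'\|/\|x_k\|\to0\qquad(\tau'\to\tau). \tag{4.4}$$
The convergence is uniform in $k$ by self-similarity, and uniform in $\tau$ by compactness.

Let $\chi$ be smooth, equal to $1$ on $[0,(1+2\rho)/3]$ and to $0$ on $[(2+\rho)/3,\infty)$. Define
$$\tilde f(x)=f(x)+\chi(\|x\|/\|x_k\|)\,(q'(x)-q(x)).$$
By (4.4), for small $\varepsilon'$ the Hessian changes by at most $\varepsilon$. Since $A\succeq I$, the function $\tilde f$ is strongly convex. The data at $x_1,\dots,x_k$ are unchanged, and $\tilde f=q'$ near $z'$ and near every $x_j'$ with $j>k$.

Consider the run $x_1,\dots,x_k,x_{k+1}',x_{k+2}',\dots$. It satisfies (2.2) because $p_k'=p_k$. Condition (1.4) holds at the junction by continuity, since it holds strictly on spirals. Finally, the alignment gives
$$g_{k+1}'^{\,T}g_k=\frac{\Gamma}{\Gamma'}\,r\|g_{k+1}'\|^2+\Big(1-\frac{\Gamma}{\Gamma'}\Big)\frac{l'}{\|p_k\|^2}. \tag{4.5}$$
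Thus the new $r_{k+1}$ is at most $r$ and tends to $r\ge0$ as $\tau'\to\tau$. No restart occurs. □

**Theorem 4.2.** *Let $\kappa>1$, $0\le r<1$, $\nu\ge r$, $\nu>0$, $0\le\sigma<1$, $0<\delta<(1-\sigma)/2$ and $0<\eta<1$. There is $f\in C^\infty(\mathbb R^4)$ with*
$$(1-\eta)I\preceq\nabla^2f\preceq(\kappa+\eta)I$$
*that is quadratic, with condition number $\kappa$, near its minimizer $x^*$. It admits a DY run of Algorithm 2.1 satisfying (1.4), $|l_k|\le\sigma$, and*
$$\|x_{k+1}-x^*\|=\rho(\kappa,r,\sigma)\,\|x_k-x^*\|\quad\text{for all large }k.$$
*If $\sigma=0$, the line searches are exact and all FR-type rules produce this run. If also $r=0$, all mixed rules do.*

*Proof.* Apply Lemma 4.1 to Family I with $\varepsilon=\eta$. Use part (i) once and part (ii) finitely many times to reach the end of the path. Each change is made where the current function is exactly quadratic with spectrum in $[1,\kappa]$, so the Hessian errors do not accumulate.

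If $\sigma=0$, all $l_k$ vanish. If also $r=0$, all $r_k$ vanish by (4.5), and the formulas (1.3) coincide. □

Taking $r=\nu$ shows that both bounds of Theorem 3.1 are attained, which proves the main result. Taking $r=0$ shows that no mixed rule and no threshold can guarantee a factor below $(\kappa-1)/\sqrt{\kappa^2+6\kappa+1}$. Also,
$$\frac1{-\log\rho(\kappa,\nu,0)}\ge\frac{(\kappa-1)^2}{4\kappa(1-\nu)}.$$
Hence the order $\kappa/(1-\nu)$ in Theorem 2.3 is optimal for $\kappa\ge2$ and fixed Wolfe parameters with $\delta<1/2$.

The next theorem applies to the method of Yang and Cao for every $\mu$.

**Theorem 4.3.** *Let $\nu\ge1$, $0<\delta<1/2$ and $0<\eta<1$. There are a function $f\in C^2(\mathbb R^2)$ with $\|\nabla^2f-I\|\le\eta$ everywhere and a starting point such that Algorithm 2.1, with any FR-type rule and exact line searches, satisfies the Wolfe conditions and converges sublinearly:*
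$$x_k\to x^*,\qquad\|x_k-x^*\|^{1/k}\to1.$$

*Proof.* Apply Lemma 4.1 along the whole of Family II, using tolerance $\eta/i$ on the $i$th of a sequence of consecutive compact parameter intervals. This gives models $f_j$ with $\rho_j\to1$.

Choose the balls to be nested, with radii tending to zero, and place each inside the region where the current Hessian is $I$. Let the preserved parts of the run grow without bound. The Hessian changes then have disjoint supports and norms tending to zero. Thus $f_j$ converges in $C^2$ on compact sets to a function $f$ with $\|\nabla^2f-I\|\le\eta$.

The common point $x^*$ of the balls is the limit of the minimizers of $f_j$, so it minimizes $f$. The limiting run is a run for $f$ and converges to $x^*$.

Within the $j$th spiral, $\|g_{k+1}\|=\rho_j\|g_k\|$. At a junction, $\|g_{k+1}'\|=\rho'\|g_k'\|\ge\rho'\|g_k\|$ because $\Gamma'\ge\Gamma$. Hence $\liminf\|g_{k+1}\|/\|g_k\|\ge1$. Since $\|g_k\|$ is comparable to $\|x_k-x^*\|$, the result follows. □

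## 5. Global Comparison with Steepest Descent

Under H 2.1 alone, a restart need not be followed by the large decrease (3.6). Powell's threshold nevertheless keeps an advantage on ill-conditioned problems.

**Theorem 5.1.** *There is an absolute constant $\kappa_0$ with the following property. Suppose that H 2.1 holds with $\kappa\ge\kappa_0$, that $\nu\le0.2$, and that an FR-type rule is used with exact line searches. Then*
$$e_{k+1}\le2\exp(-4.1\,k/\kappa)\,e_1\qquad\text{for all }k. \tag{5.1}$$

The sharp bound for steepest descent [8] is $((\kappa-1)/(\kappa+1))^{2k}e_1$, whose exponent is $-(4+O(\kappa^{-2}))k/\kappa$. The constant $\kappa_0$ from our proof is very large and has not been optimized.

*Proof.* Normalize so that $L=1$, $m=1/\kappa$ and $x^*=0$. Put $N_0=10^5$, $C=5N_0$, and
$$c_k=\frac{D_k}{me_{k+1}},\quad\hat c_k=\min\{c_k,C\},\quad\gamma_k=\frac{2me_k}{\|g_k\|^2}\in(0,1],\quad\theta_k=\min\Big\{13,\frac1{2\gamma_k}\Big\}.$$
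Consider a cycle of $N$ steps between restarts, numbered $1,\dots,N$. Since $g_2\perp g_1$, we have $N\ge2$. By (2.2) and (1.6),
$$p_k=-\sum_{j\le k}\frac{g_j}{\|g_j\|^2},\qquad\|p_k\|^2=\sum_{j\le k}\frac1{\|g_j\|^2}\qquad(k\le N), \tag{5.2}$$
$$\|y_1\|^2=\|g_1\|^2+\|g_2\|^2,\qquad\|y_k\|^2\ge\|g_k\|^2+0.6\|g_{k+1}\|^2\quad(k<N). \tag{5.3}$$
We prove that, for sufficiently small $m$,
$$\sum_{k=1}^N\hat c_k+\theta_{N+1}-\theta_1\ge4.11N. \tag{5.4}$$

*Case 1: $N>N_0$.* Let $\xi_k=ma_k\|p_k\|^2=m\|s_k\|^2/s_k^Ty_k\le1$ and $u_k=1+2m-\xi_k$. Apply (2.3) to $(x_k,x_{k+1})$, and also add it to the reversed inequality. This gives
$$2(1-m)D_k\ge\|y_k\|^2+(\xi_k-2m)a_k,\qquad\|y_k\|^2\le(1+m-\xi_k)a_k.$$
If $\xi_k\ge2m$, these imply $2D_k\ge\|y_k\|^2/u_k$. If $\xi_k<2m$, the same bound follows from $2D_k\ge\|y_k\|^2$.

Put $v_k=\sqrt{1-\gamma_k}$. The function $1/(u(1-v^2))$ is log-convex, hence convex, for $u>0$ and $|v|<1$. Its tangent plane at $u=v=1/\sqrt3$ is $\frac32\sqrt3+\frac92(v-u)$. Therefore (5.3) gives, for $k<N$,
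$$c_k\ge\frac1{u_k}\Big(\frac1{\gamma_k}+\frac{0.6}{\gamma_{k+1}}\Big)\ge2.4\sqrt3+4.5\,(v_k+0.6v_{k+1}-1.6u_k). \tag{5.5}$$
The right side is less than $12$, so it also bounds $\hat c_k$ from below.

Let $\zeta_k=mg_k^Tx_k/\|g_k\|^2$. Strong convexity gives $e_k\le g_k^Tx_k-m\|x_k\|^2/2$. By the Cauchy–Schwarz inequality, $\gamma_k\le2\zeta_k-\zeta_k^2$, and hence $v_k\ge1-\zeta_k$. Summation by parts in (5.2) gives
$$\sum_{k\le N}\zeta_k=\sum_{k<N}\xi_k-mp_N^Tx_N,\qquad(mp_N^Tx_N)^2\le2me_N\|p_N\|^2\le\sum_{k\le N}\gamma_k\le N.$$
Consequently, both $\sum_{k<N}v_k$ and $\sum_{k<N}v_{k+1}$ are at least $\sum_{k<N}u_k-2mN-\sqrt N$. For $m\le10^{-3}$, summing (5.5) yields
$$\sum_{k<N}\hat c_k\ge2.4\sqrt3\,(N-1)-7.2\,(2mN+\sqrt N)\ge4.11N+13.$$
This proves (5.4). The estimate also applies to any initial part of a cycle with more than $N_0$ steps.

*Case 2: $N\le N_0$.* If some $c_k\ge C$, then (5.4) is immediate. Otherwise, writing $e=e_1$, we have $D_k=O(me)$ with absolute constants. Lemma 2.2 and $\|g_1\|\le\|y_1\|$ give, throughout the cycle and at its endpoint,
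$$\|s_k\|^2=O(e),\qquad\|g_k\|^2=O(me),\qquad\|x_k\|^2\le2e/m.$$
Using $g_k^Tx_k\ge e_k+m\|x_k\|^2/2$, we obtain for $k\le N+1$
$$g_k^Tx_1\ge e+\tfrac m2\|x_1\|^2-O(\sqrt m\,e)\ge(1-O(\sqrt m))\sqrt{2me}\,\|x_1\|.$$
Thus the distance $\Delta$ from $0$ to the convex hull of $g_1,\dots,g_{N+1}$ satisfies
$$\Delta^2\ge(1-O(\sqrt m))\,2me. \tag{5.6}$$

Since $g_{N+1}\perp p_N$, the vector $\sum_{k\le N+1}g_k/\|g_k\|^2$ has squared norm $\sum_{k\le N+1}\|g_k\|^{-2}$. This sum is therefore at most $\Delta^{-2}$. For any weights $\lambda_k\ge0$, the Cauchy–Schwarz inequality gives
$$\sum\lambda_k\|g_k\|^2\ge\Big(\sum\sqrt{\lambda_k}\Big)^2\Delta^2. \tag{5.7}$$

Put $S=\sum_{k\le N}\|y_k\|^2-\frac12\|g_1\|^2\ge0$. Then $\sum c_k-\theta_1\ge S/(2me)$. For $N\ge4$, (5.3) and (5.7) give
$$S\ge\big(\sqrt{0.5}+\sqrt2+(N-3)\sqrt{1.6}+\sqrt{0.6}\big)^2\Delta^2\ge4.12N\Delta^2,$$
and (5.4) follows from (5.6).

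For $N\le3$, (5.4) is clear if $\theta_{N+1}=13$. Otherwise it suffices to show that
$$S':=S+\tfrac12\|g_{N+1}\|^2\ge4.12N\Delta^2.$$
For $N=3$, (5.7) gives $S'\ge(2\sqrt2+\sqrt{0.6})^2\Delta^2>12.9\Delta^2$. For $N=2$ and $g_3^Tg_2\le0$, it gives $S'\ge(\sqrt{0.5}+\sqrt2+\sqrt{1.5})^2\Delta^2>11\Delta^2$.

It remains to treat $N=2$ with $g_3^Tg_2>0$. Choose coordinates with the first axis along $-p_2$, so that
$$g_1=(w,t_1,0),\qquad g_2=(w,-t_2,0),\qquad g_3=(0,-t_3,z),$$
where $t_i>0$ and $t_1t_2=w^2$. With $V=t_2t_3+z^2$,
$$S'=\tfrac52w^2+\tfrac12t_1^2+2t_2^2-2t_2t_3+\tfrac32t_3^2+\tfrac32z^2\ge\tfrac72w^2+V.$$
The point $(w,w^2t_3/V,0)$ lies on the segment $[g_1,g_2]$. Combining it with $g_3$, with weights $1/w^2$ and $1/V$, gives $(1/w,0,z/V)$. The squared norm of this vector is at most $1/w^2+1/V$. Hence $1/w^2+1/V\le\Delta^{-2}$, and
$$S'\ge(\sqrt{3.5}+1)^2\Delta^2>8.24\Delta^2.$$
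This completes the proof of (5.4).

Return to the original numbering and sum over cycles. Allowing for an unfinished last cycle, we obtain $\sum_{j\le k}\hat c_j\ge4.11(k-N_0)-13$. Finally,
$$\log(e_j/e_{j+1})=\log(1+mc_j)\ge m\hat c_j-m^2C^2/2.$$
For sufficiently small $m$, these two inequalities give (5.1). □

## 6. Numerical Values and Comparisons

Table 1 evaluates (1.7) for $\kappa=100$ and $\sigma=0$. The entries are worst-case values for the FR-type rules, not experimental measurements. The last column follows from Theorem 4.2 as $r\to1$.

**Table 1.** Worst-case asymptotic speed for $\kappa=100$.

| $\nu$ | 0.1 | 0.2 | 0.5 | 0.9 | 0.99 | $\ge1$ |
|---|---|---|---|---|---|---|
| Convergence factor | 0.9652 | 0.9689 | 0.9802 | 0.9959 | 0.9996 | 1 |
| Iterations per digit, relative to steepest descent | 0.56 | 0.63 | 1 | 4.9 | 49 | $\infty$ |

A loose line search removes the advantage. By (3.2), steepest descent with $|l_k|\le\sigma$ has $Z_k\le K(\kappa)/(1-\sigma^2)-1+o(1)$. If $\sigma\ge\sqrt2-1$, this bound is below $B/2$. Theorem 4.2 then shows that, for $\delta<(1-\sigma)/2$, restarted DY is slower than steepest descent in the worst case for every threshold.

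Two cases remain open. For fixed $\sigma>0$ with $2\nu(1+\sigma)^2<1$, we have shown only that (1.7) is a lower bound for the worst-case DY factor. Under H 2.1 alone, Theorem 4.2 excludes an advantage of the FR-type rules over steepest descent for $\nu\ge1/2$, but we have not settled the range $0.2<\nu<1/2$.
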